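# A sharp sampling threshold for robust functional logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust estimators for functional logistic regression minimize a bounded, Fisher-consistent loss, and their theory assumes completely observed curves. We determine how far this approach extends to longitudinal data. Each curve is measured at the points of a Poisson process with known intensity $\lambda(t)$. The measurements are unbiased and lie in $[-1,1]$, and the laws of the curves and of the errors are unknown. The intercept is bounded, and the slope ranges over a compact convex set of continuous functions that is not contained in a line.

The model is identifiable at every positive intensity, but a bounded Fisher-consistent loss exists if and only if all admissible slopes satisfy $|\beta(t)|\le 2\lambda(t)$. The same threshold limits every estimator. Under a fraction $\epsilon$ of outliers, the minimax bias of the predicted probabilities has order $\sqrt\epsilon$ when the condition holds. Otherwise it equals
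$$\sqrt\epsilon\,\exp\Big\{\Big(\frac{\kappa}{4}+o(1)\Big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big\},$$
where $\kappa>0$ is an explicit value of the Green function of two discs. We construct $M$-estimators that attain these bounds.

**Keywords:** Functional Data Analysis; Logistic Regression Models; Longitudinal Data; Minimax Bias; Robust Estimation

**AMS Subject Classification:** 62G35; 62R10; 62C20

## 1 Introduction

In many studies, a binary outcome is explained by a quantity that evolves over time. Functional data analysis treats this quantity as a random curve $X$ on $[0,1]$; see Ramsay and Silverman (2005). The functional logistic regression model for a response $y\in\{0,1\}$ is
$$\mathbb P(y=1\mid X)=F(R_{\theta_0}(X)),\qquad R_\theta(x)=\alpha+\langle x,\beta\rangle,\qquad F(r)=\frac{e^r}{1+e^r},\tag{1}$$
where $\theta=(\alpha,\beta)$ and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2([0,1])$.

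Likelihood methods for this model are sensitive to outliers. For Euclidean covariates, Bianco and Yohai (1996) and Croux and Haesbroeck (2003) replaced the deviance by a loss that is both bounded and Fisher-consistent. Boente and Valdora (2023) carried these losses over to model (1), and Kalogridis (2023) gave a related penalized proposal. These methods need no parametric model for $X$, but their theory uses the entire trajectory. In their conclusion, Boente and Valdora raise the case of sparse, irregular and possibly noisy measurements, and leave it for future work.

The usual treatments of that case model or impute the latent curves; see James (2002), Müller (2005) and Petrovich, Reimherr and Daymont (2018). Another line of work corrects the loss itself. The logistic score has no exact correction for normal measurement errors (Stefanski, 1989), but exponentially reweighted scores do (Huang and Wang, 2001). The closest earlier work is that of Cesa-Bianchi, Shalev-Shwartz and Shamir (2010). They show that a random number of noisy copies of a covariate gives unbiased gradients of analytic losses under an unknown noise law, whereas one copy does not suffice for learning. Limits to learning with missing Euclidean covariates are given by Bullins, Hazan and Koren (2016) and, for logistic regression, by Ray Choudhury et al. (2026). These corrections and limits concern uncontaminated data. Robustness asks for more, since the corrected loss has to be bounded.

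In this paper we find when a bounded correction is possible, and what is lost when it is not. The curves are measured at Poisson times with known intensity $\lambda$, by unbiased measurements with values in $[-1,1]$. The slope belongs to a compact convex set $\mathcal B\subset C([0,1])$ that is not contained in a line. The answer depends on a single number,
$$\gamma=\max_{\beta\in\mathcal B}\gamma(\beta),\qquad\text{where}\qquad \gamma(\beta)=\max_{0\le t\le 1}\frac{|\beta(t)|}{2\lambda(t)}.\tag{2}$$
We show that a bounded Fisher-consistent loss exists if and only if $\gamma\le1$. For $\gamma>1$, we prove a lower bound on the worst-case contamination bias of all estimators, and a matching upper bound with the same explicit constant in the exponent. To our knowledge, both the threshold and the bias formula are new.

Several tools are borrowed. The Fisher-consistency of the exponential loss is in Friedman, Hastie and Tibshirani (2000). Poisson products as unbiased estimators of exponentials are standard in Monte Carlo work (Beskos et al., 2006). Bias bounds from overlapping contamination neighbourhoods go back to Huber (1964); see also He and Simpson (1993). Polynomial approximation on disjoint compact sets is classical (Walsh, 1935). Polyanskiy, Suresh and Wu (2017) use complex analysis for matching bounds in a latent variable problem, and Dhaene and Weidner (2023) use approximately unbiased moment conditions when exact ones are unavailable.

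Section 2 describes the sampling scheme and the estimators. Section 3 states the results, and Section 4 contains some final comments. The proofs are in the Appendix.

## 2 The estimators

### 2.1 The sampling scheme

Each subject contributes a record $O=(y,(T_j,W_j)_{1\le j\le N})$. The times $T_1,\dots,T_N$ form a Poisson process on $[0,1]$ with intensity $\lambda$, independent of $(y,X)$. We write $\bar\lambda=\int_0^1\lambda$. Given $(y,X)$ and the times, the measurements $W_j$ are independent, the law of $W_j$ depends only on $(X,T_j)$, and
$$|W_j|\le1,\qquad \mathbb E(W_j\mid X,T_j)=X(T_j).\tag{3}$$

A *model* consists of a parameter $\theta_0\in\Theta$, a law for $X$ and a measurement law satisfying (3). It is *binary* if $W_j\in\{-1,1\}$, in which case (3) determines the measurement law. It is *nondegenerate* if $\mathbb P(\alpha+\langle X,\beta\rangle=0)=0$ for every nonzero $(\alpha,\beta)\in\mathbb R\times L^2([0,1])$. This is assumption A11 of Boente and Valdora (2023).

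A *loss* is a jointly measurable real function $\phi(O,\theta)$. Its $M$-estimator minimizes $L_n(\theta)=n^{-1}\sum_{i=1}^n\phi(O_i,\theta)$ over $\Theta$. The loss is *Fisher-consistent* if, in every nondegenerate model, $\theta_0$ is the unique minimizer over $\Theta$ of $L(\theta)=\mathbb E\phi(O,\theta)$. Any weight, imputation or correction term computed from the record can be absorbed into $\phi$.

### 2.2 An exactly corrected loss

For $u\in\mathbb C$, define
$$\mathcal E_u(O,\theta)=e^{\bar\lambda+u\alpha}\prod_{j=1}^N\frac{u\,\beta(T_j)W_j}{\lambda(T_j)},\qquad\qquad \phi_0(O,\theta)=\mathcal E_{1/2-y}(O,\theta).\tag{4}$$
Given $(y,X)$, the mean of $\mathcal E_u$ is $e^{uR_\theta(X)}$, so $\phi_0$ is an unbiased version of the exponential loss. Its size is at most a constant times $\gamma^N$. When $\gamma>1$, the rare subjects with many measurements can therefore dominate the fit.

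### 2.3 Bounded losses beyond the threshold

For $\gamma_1>1$, let $\mathcal K_{\gamma_1}\subset\mathbb C$ be the union of the closed discs of radius $1/(2\gamma_1)$ centred at $-1/2$ and $1/2$. The two discs are disjoint precisely because $\gamma_1>1$.

For $m\ge2$, let $q_m$ be a Fekete polynomial of degree $m$ for $\mathcal K_{\gamma_1}$. Its zeros are $m$ points of $\mathcal K_{\gamma_1}$ that maximize the product of their mutual distances. Scale it so that its maximum modulus on $\mathcal K_{\gamma_1}$ is one. For $D=4m$, put
$$\omega_D(w)=q_m(w)\,q_m(-w)\,\overline{q_m(\bar w)}\;\overline{q_m(-\bar w)},\qquad I_D=\int_{\mathbb R}\frac{dv}{\omega_D(iv)}.\tag{5}$$
Given $\gamma\ge1$, choose $\gamma_1>\gamma$ and $1/(2\gamma_1)<\rho<1/(2\gamma)$, and define
$$\phi_D(O,\theta)=\operatorname{Re}\frac1{iI_D}\oint_{|u|=\rho}\frac{\mathcal E_{(2y-1)u}(O,\theta)}{u\;\omega_D(u+1/2)}\,du.\tag{6}$$
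All closed contours are positively oriented. This loss is bounded, since $2\gamma\rho<1$. Its bound grows exponentially with $D$, while its departure from Fisher-consistency is at most $(C/D)^D$. Thus $D$ acts as a robustness tuning constant.

## 3 Robustness results

Write $\|\theta\|=|\alpha|+\|\beta\|_\infty$. We use the unweighted versions of the two prediction distances of Boente and Valdora (2023),
$$\pi^2(\theta,\theta')=\mathbb E\{F(R_\theta(X))-F(R_{\theta'}(X))\}^2,\qquad \tilde\pi^2(\theta,\theta')=\mathbb E\{R_\theta(X)-R_{\theta'}(X)\}^2 .$$
The assumptions are the following.

- **A1** The intensity $\lambda$ is known, continuous and positive on $[0,1]$.
- **A2** $X$ has an arbitrary law on $\mathcal X=\{x\in C^s([0,1]):\max_{0\le j\le s}\|x^{(j)}\|_\infty\le c_X\}$. Here $s\ge0$ is any fixed integer and $0<c_X\le1$.
- **A3** $\Theta=[-a_0,a_0]\times\mathcal B$, where $a_0>0$ and $\mathcal B\subset C([0,1])$ is compact, convex and not contained in a line.
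- **A4** $\mathcal B$ is finite-dimensional, and $\tilde\pi(\theta,\theta')\ge c_0\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$ and a fixed $c_0>0$.

Assumption A3 covers closed Hölder and Sobolev balls, as well as boxes of $B$-spline coefficients. Assumption A4 describes a fixed, well-conditioned basis, and it is used only where indicated.

**Theorem 3.1.** *Assume A1 to A3. A bounded Fisher-consistent loss exists if and only if $\gamma\le1$. More precisely:*

*(a) The loss $\phi_0$ is Fisher-consistent for every $\gamma$, and it is bounded if $\gamma\le1$.*

*(b) Let $\theta_0\in\Theta$ satisfy $\gamma(\beta_0)>1$. Suppose that a bounded function $\Psi(O)$ has mean zero in every nondegenerate binary model with parameter $\theta_0$. Then it has mean zero in every binary model, whatever the parameter.*

*(c) If $\gamma>1$, no bounded loss is Fisher-consistent, even if only binary models are considered.*

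By part (b), it is enough that $|\beta_0|>2\lambda$ on one short interval for all bounded unbiased estimating equations to become uninformative in binary models. Frequent measurement on the rest of $[0,1]$ does not help.

### 3.1 Minimax bias

We now consider arbitrary estimators. Let the records be i.i.d. with law $(1-\epsilon)P+\epsilon G$, where $P$ is the law of $O$ in a model and $G$ is any law on the space of records. For $p\in\{1,2\}$, define the minimax bias
$$\mathrm{MB}_p(\epsilon)=\lim_{n\to\infty}\ \inf_{\hat\theta}\ \sup_{\text{model},\,G}\ \mathbb E\,\pi(\hat\theta,\theta_0).$$
For $p=2$ the supremum is over all models, and for $p=1$ it is over those satisfying A4. The distance $\pi$ uses the uncontaminated law of $X$. The limit exists because the minimax risk is nonincreasing in $n$.

Put $\ell(\epsilon)=\log(1/\epsilon)/\log\log(1/\epsilon)$. Let $\kappa(1)=0$ and
$$\kappa(\gamma)=2\sum_{k=0}^\infty\log\coth\frac{(2k+1)\pi^2}{4\operatorname{arcosh}\gamma},\qquad\gamma>1.\tag{7}$$
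The function $\kappa$ is continuous and strictly increasing on $[1,\infty)$.

**Theorem 3.2.** *Assume A1 to A3. For the statements on $\mathrm{MB}_1$, assume also A4, with $c_0$ below a positive constant that depends only on $\Theta$ and $\mathcal X$. The following hold as $\epsilon\to0$.*

*(a) If $\gamma\le1$, then $\mathrm{MB}_2(\epsilon)\asymp\sqrt\epsilon$. If $\gamma<1$, then $\mathrm{MB}_1(\epsilon)\asymp\epsilon$.*

*(b) If $\gamma\ge1$, then*
$$\mathrm{MB}_2(\epsilon)=\sqrt\epsilon\;e^{(\kappa(\gamma)/4+o(1))\,\ell(\epsilon)},\qquad\qquad \mathrm{MB}_1(\epsilon)=\epsilon\;e^{(\kappa(\gamma)+o(1))\,\ell(\epsilon)}.$$

*The lower bounds hold at every sample size, and already among nondegenerate binary models with infinitely differentiable curves. The upper bounds are attained by the $M$-estimators based on $\phi_0$ in (a), and on $\phi_D$, tuned according to $\epsilon$, in (b).*

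**Remark 3.1.** With completely observed bounded curves, the argument of Lemma A.3 applied to a Bianco–Yohai loss gives the upper bounds $\sqrt\epsilon$ and $\epsilon$ for every $\mathcal B$. Theorem 3.2 says that these orders survive when $\gamma<1$. When $\gamma>1$, they are exceeded by a factor larger than every power of $\log(1/\epsilon)$. In particular, no estimator then has bias $O(\epsilon)$ uniformly over the well-conditioned models. Identifiability is unaffected, by Theorem 3.1(a).

The transition has infinite order, since (7) gives
$$\kappa(\gamma)\sim4\exp\big\{-\pi^2/\sqrt{8(\gamma-1)}\big\}\qquad\text{as }\gamma\downarrow1.$$
Further out, $\kappa(2)\approx0.094$ and $\kappa(5)\approx0.47$.

**Remark 3.2 (Comments on assumptions).** Neither the threshold nor $\kappa$ depends on the smoothness $s$ or the amplitude $c_X$ of the curves. What matters is the range of the measurements. If $|W_j|\le M$, rescaling turns the condition into $M|\beta(t)|\le2\lambda(t)$. Two variants are proved in Section A.4.

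(i) Theorem 3.2 holds for error-free measurements $W_j=X(T_j)$ if $\mathcal X$ is replaced by the set of all Borel functions bounded by one. The least favourable curves are then step functions.

(ii) Let the times be i.i.d. with a known continuous positive density $f$. Let $N$ be independent of them, with a known law such that $\{j!\,\mathbb P(N\ge j)\}^{1/j}\to\mu\in(0,\infty)$. Then both theorems hold for $\gamma\ne1$, with $\lambda=\mu f$ and with $\mathcal E_u$ replaced by (19). This covers shifted and zero-truncated Poisson counts.

## 4 Conclusion

For Poisson-sampled curves with bounded unbiased measurements, bounded losses and Fisher-consistency are compatible exactly when $|\beta(t)|\le2\lambda(t)$ throughout the parameter set. This marks the limit of any extension of the estimators of Boente and Valdora (2023) that keeps both properties and leaves the laws of the curves and errors unspecified. Past this limit, every estimator has a worst-case contamination bias of larger order, and approximately Fisher-consistent $M$-estimators attain the best possible exponent.

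The lower bounds are worst-case statements. They do not cover models in which the curves, or the errors of smooth curves, are known to be Gaussian. We have not decided whether $\mathrm{MB}_1(\epsilon)\asymp\epsilon$ at $\gamma=1$. The losses (4) and (6) were designed to establish the bounds, and we have not studied their finite-sample efficiency.

## A Appendix

Below, $c$ and $C$ are positive constants that do not depend on $n$, $\epsilon$ or $D$. We put $K=a_0+\max_{\mathcal B}\|\beta\|_\infty$, so that $|R_\theta(x)|\le K$ for all $\theta\in\Theta$ and $x\in\mathcal X$. For bounded complex $f$, the Poisson process satisfies
$$\mathbb E\prod_{j\le N}f(T_j)=\exp\int_0^1(f-1)\lambda .\tag{8}$$

Let $\mathbb E_*$ denote expectation when the times are Poisson and the $W_j$ are independent fair signs. In a binary model, given $(y,X)$, the times and measurements have density $\prod_j\{1+W_jX(T_j)\}$ with respect to this reference law.

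We also fix the process $V(t)=c\sum_{k\ge0}e^{-k}\zeta_k\cos(k\pi t)$. The $\zeta_k$ are independent and uniform on $[-1,1]$, and $c$ is so small that $2V\in\mathcal X$. This process is centred and has infinitely differentiable paths. For every $\beta\neq0$, the variable $\langle V,\beta\rangle$ has a density.

### A.1 Some preliminary results

The Green function of $\mathcal K_{\gamma_1}$ is the unique harmonic function $g$ on $\mathbb C\setminus\mathcal K_{\gamma_1}$ that tends to zero at the boundary and for which $g(w)-\log|w|$ is bounded at infinity. It is positive.

**Lemma A.1.** *Let $\gamma_1>1$.*

*(a) We have $g(0)=\kappa(\gamma_1)$, and $g(iv)>g(0)$ for all real $v\ne0$.*

*(b) The polynomial $\omega_D$ is even, has degree $D$ and is positive on the imaginary axis. Its zeros lie in $\mathcal K_{\gamma_1}$, and $|\omega_D|\le1$ on $\mathcal K_{\gamma_1}$. Moreover, $D^{-1}\log|\omega_D|-g\to0$ uniformly on every closed subset of $\mathbb C$ disjoint from $\mathcal K_{\gamma_1}$.*

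*Proof.* (a) Put $\xi=\operatorname{arcosh}\gamma_1$ and $d=\sinh\xi/(2\gamma_1)$. The map $w\mapsto(w+d)/(w-d)$ sends the complement of $\mathcal K_{\gamma_1}$ in the Riemann sphere onto the annulus with radii $e^{-\xi}$ and $e^{\xi}$. It sends $\infty$ to $1$ and $0$ to $-1$. Write its value as $e^{iu}$, with $|\operatorname{Im}u|<\xi$. Then
$$g(w)=\sum_{k\in\mathbb Z}\log\Big|\coth\frac{\pi(u+2\pi k)}{4\xi}\Big|.$$
Indeed, the series converges geometrically and is $2\pi$-periodic. It vanishes when $|\operatorname{Im}u|=\xi$, and it is harmonic apart from unit logarithmic poles at $2\pi\mathbb Z$.

The imaginary axis corresponds to $u\in(0,2\pi)$. There the series is strictly convex, because $\log\coth$ is strictly convex on $(0,\infty)$, and it is symmetric about $\pi$. Its unique minimum is therefore at $u=\pi$, that is, at $w=0$, and the minimum value is (7).

(b) The set $\mathcal K_{\gamma_1}$ is invariant under negation and conjugation, and $\omega_D(iv)=|q_m(iv)|^2|q_m(-iv)|^2$. This gives all the assertions except the limit.

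For the limit we use the following classical fact (Ransford, 1995, Theorems 5.5.2 and 5.5.7). Let $\mathcal K$ be a non-polar compact set with connected complement and Green function $g$. Its Fekete polynomials, scaled to have maximum modulus one on $\mathcal K$, satisfy $m^{-1}\log|q_m|-g\to0$ uniformly on closed subsets of $\mathbb C$ disjoint from $\mathcal K$. We apply this to each of the four factors in (5) and use the symmetries of $g$. ∎

**Lemma A.2.** *For $0<|u|\le1/2$ and $\theta,\theta'\in\Theta$, we have $\mathbb E(\mathcal E_u(O,\theta)\mid y,X)=e^{uR_\theta(X)}$ and*
$$|\mathcal E_u(O,\theta)|\le C(2\gamma|u|)^N,\qquad|\mathcal E_u(O,\theta)-\mathcal E_u(O,\theta')|\le C(1+N)(2\gamma|u|)^N\|\theta-\theta'\|.$$

*Proof.* Condition on the times, use (3), and apply (8) with $f=u\beta X/\lambda$. This gives the conditional mean. Each factor of the product in (4) has modulus at most $2\gamma|u|$. It changes by at most $|u|\,\|\beta-\beta'\|_\infty/\min\lambda$ when $\beta$ is replaced by $\beta'$. Changing one factor at a time gives the Lipschitz bound. ∎

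**Lemma A.3.** *Suppose that a loss satisfies, for some $S>0$, $c_1>0$ and $\varsigma\ge0$,*
$$|\phi(O,\theta)|\le S,\qquad|\phi(O,\theta)-\phi(O,\theta')|\le S(1+N)\|\theta-\theta'\|,\tag{9}$$
*and that in every model*
$$L(\theta)-L(\theta_0)\ge c_1\tilde\pi^2(\theta,\theta_0)-\varsigma\,\tilde\pi(\theta,\theta_0),\qquad\theta\in\Theta.\tag{10}$$
*Then its $M$-estimator gives $\mathrm{MB}_2(\epsilon)\le C(\sqrt{S\epsilon}+\varsigma)$. If (9) holds without the factor $1+N$, it also gives $\mathrm{MB}_1(\epsilon)\le C(S\epsilon+\varsigma)$. The constant $C$ depends only on $c_1$ and, for the second bound, on $c_0$.*

*Proof.* A measurable minimizer $\hat\theta$ exists by continuity and compactness. Generate the data from a clean sample by replacing each record independently with probability $\epsilon$, and let $\hat\epsilon$ be the fraction replaced.

Let $\Delta_n$ be the supremum over $\Theta$ of $|L_n-L|$ for the clean sample. If $\Theta$ has a $\delta$-net with $\mathcal N_\delta$ points, then (9) gives
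$$\mathbb E\Delta_n\le2S(1+\bar\lambda)\delta+\mathcal N_\delta S/\sqrt n .$$
Hence $\mathbb E\Delta_n\to0$ uniformly over the models.

Write $\tilde\pi=\tilde\pi(\hat\theta,\theta_0)$. Since $\hat\theta$ minimizes the contaminated criterion,
$$c_1\tilde\pi^2-\varsigma\tilde\pi\le L(\hat\theta)-L(\theta_0)\le2\Delta_n+4S\hat\epsilon .$$
Thus $\tilde\pi\le C(\varsigma+\sqrt{\Delta_n}+\sqrt{S\hat\epsilon})$. Under A4 and the stronger Lipschitz condition, the term $4S\hat\epsilon$ can be replaced by $2S\hat\epsilon\|\hat\theta-\theta_0\|\le2S\hat\epsilon\tilde\pi/c_0$. This gives $\tilde\pi\le C(\varsigma+\sqrt{\Delta_n}+S\hat\epsilon)$. We conclude by taking expectations, since $\pi\le\tilde\pi$ and $\mathbb E\hat\epsilon=\epsilon$. ∎

The next two lemmas use the same polynomials $\omega_D$. The first yields the upper bound and the second the lower bound.

**Lemma A.4.** *Let $\gamma_1>\gamma\ge1$ and $\rho$ be as in Section 2.3. For large $D$, the loss $\phi_D$ satisfies (9) without the factor $1+N$, and it satisfies (10). The constant $c_1$ does not depend on $D$, and*
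$$S\le e^{(\kappa(\gamma_1)+o(1))D},\qquad\varsigma\le(C/D)^D .$$

*Proof.* Write $\kappa_1=\kappa(\gamma_1)$.

*Step 1.* We first bound $S$. By Lemma A.1, $\omega_D(iv)=\exp\{D(g(iv)+o(1))\}$ uniformly in $v$. Continuity of $g$ at $0$ gives $I_D\ge e^{-(\kappa_1+o(1))D}$.

The circle $\Gamma=\{|w-1/2|=\rho\}$ lies in the open right half-plane and surrounds the right disc of $\mathcal K_{\gamma_1}$. Since $g>0$ on $\Gamma$, we have $|\omega_D|\ge1$ there for large $D$. As $2\gamma\rho<1$, Lemma A.2 and (6) give (9), without the factor $1+N$, with $S=C/I_D$.

*Step 2.* Next we consider the function
$$\chi_D(r)=\frac1{I_D}\int_{\mathbb R}\frac{e^{ivr}}{\omega_D(iv)}\,dv,$$
which is the characteristic function of a symmetric probability law. For $\delta>0$, Lemma A.1(a) shows that $g_\delta=\min_{|v|\ge\delta}g(iv)$ exceeds $\kappa_1$. Also,
$$\int_{|v|\ge\delta}\frac{dv}{\omega_D(iv)}\le e^{-(D-2)g_\delta+o(D)}\int_{\mathbb R} e^{-2g(iv)}\,dv=o(I_D).$$
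So this law converges weakly to the point mass at zero, and $\chi_D\ge1/2$ on $[-K,K]$ for large $D$.

*Step 3.* We compare $\chi_D$ with
$$J(r)=\frac i{I_D}\oint_\Gamma\frac{e^{wr}}{\omega_D(w)}\,dw .$$
For $r\le0$, we may close the imaginary axis in the right half-plane, which gives $\chi_D(r)=J(r)$. Since $\chi_D$ is even, $\chi_D(r)=J(-|r|)$ for all real $r$.

Since $\omega_D$ is even, $-J(-r)$ is the same integral as $J(r)$, taken around the left disc. Hence
$$J(r)-J(-r)=\frac i{I_D}\oint_{|w|=D}\frac{e^{wr}}{\omega_D(w)}\,dw .$$
On $|w|=D$ we have $|\omega_D|\ge(cD)^D$ by Lemma A.1(b), and $|e^{wr}|\le e^{KD}$ for $|r|\le K$. Consequently,
$$\sup_{|r|\le K}|J(r)-\chi_D(r)|\le(C/D)^D.\tag{11}$$

*Step 4.* By Lemma A.2, the mean of $\phi_D$ given $(y,X)$ is a function of $y$ and $r=R_\theta(X)$. Its derivative in $r$ is $-e^{-r/2}\operatorname{Re}J(r)$ for $y=1$, and $e^{r/2}\operatorname{Re}J(-r)$ for $y=0$. Let $\Phi(r)$ be its average over $y$ when the true log-odds are $r_0$. By (11),
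$$\Phi'(r)=2\chi_D(r)\cosh(r/2)\{F(r)-F(r_0)\}+O\big((C/D)^D\big),\qquad|r|,|r_0|\le K.$$
Integrating from $r_0$ to $r$ and using Step 2, we get
$$\Phi(r)-\Phi(r_0)\ge c_1(r-r_0)^2-(C/D)^D|r-r_0|.$$
Taking expectations over $X$ gives (10). ∎

**Lemma A.5.** *Let $\gamma_1>1$, $0<\kappa'<\kappa(\gamma_1)$, $b>0$ and $0<\Lambda<b/(2\gamma_1)$. For every large multiple $D$ of 4, put $z_l=l/D$. There are real numbers $\tau_0,\dots,\tau_D$ with $|\tau_l|\le(CD)^D$ such that*
$$\Sigma_D:=\sum_{k\ge0}\frac{\Lambda^k}{k!}\bigg\{\Big|\sum_{l=0}^D\tau_lz_l^k\Big|+\Big|\sum_{l=0}^D(1-\tau_l)e^{bz_l}z_l^k\Big|\bigg\}\le e^{-\kappa'D}.\tag{12}$$

The lemma splits the counting measure on the grid into two signed parts. The first will be almost invisible in the records with $y=0$, and the second in the records with $y=1$.

*Proof.* Put $x(w)=1+b(w+1/2)/D$ and $f_D(w)=\sum_{l=0}^Dx(w)^l$. Let $\mathcal C$ be the boundary of the half-disc $\{\operatorname{Re}w>0,\ |w|<r_*\}$. By Lemma A.1(a), we can fix $r_*>1$ so large that $g\ge\kappa(\gamma_1)$ on $\mathcal C$. We have $|f_D|\le CD$ on $\mathcal C$. Define the polynomial
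$$p_D(w)=\frac1{2\pi i}\oint_{\mathcal C}\frac{\omega_D(\zeta)-\omega_D(w)}{\omega_D(\zeta)(\zeta-w)}\,f_D(\zeta)\,d\zeta,$$
which has degree less than $D$. By Cauchy's formula and Lemma A.1(b), uniformly in $w\in\mathcal K_{\gamma_1}$,
$$\big|p_D(w)-f_D(w)\mathbf 1\{\operatorname{Re}w>0\}\big|=\frac{|\omega_D(w)|}{2\pi}\bigg|\oint_{\mathcal C}\frac{f_D(\zeta)\,d\zeta}{\omega_D(\zeta)(\zeta-w)}\bigg|\le\delta_D,\tag{13}$$
where $\delta_D=e^{-(\kappa(\gamma_1)-o(1))D}$.

Define the $\tau_l$ by $p_D(w)=\sum_{l=0}^D\tau_lx(w)^l$. For large $D$, we have $|p_D|\le1$ on the left disc. So the coefficient of $(w+1/2)^j$ in $p_D$ is at most $(2\gamma_1)^j$ in modulus. Substituting $w+1/2=D(x-1)/b$ gives
$$\sum_l|\tau_l|\le\sum_{j\le D}(4\gamma_1D/b)^j\le(CD)^D.$$

Next, let $w_D(u)=D(e^{u/D}-1)/b-1/2$, so that $x(w_D(u))=e^{u/D}$. Then
$$\sum_l\tau_le^{uz_l}=p_D(w_D(u)),\qquad\sum_l(1-\tau_l)e^{bz_l}e^{uz_l}=(f_D-p_D)(w_D(b+u)).$$
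Fix $\Lambda'$ with $\Lambda<\Lambda'<b/(2\gamma_1)$. We have $w_D(u)\to u/b-1/2$ locally uniformly. Hence, for large $D$ and $|u|\le\Lambda'$, the point $w_D(u)$ lies in the left disc and $w_D(b+u)$ lies in the right disc. By (13), both sums are then at most $\delta_D$ in modulus.

The two terms in braces in (12) are the moduli of the $k$th derivatives of these sums at $u=0$. Cauchy's estimates bound each by $k!\,\delta_D/\Lambda'^k$. Therefore $\Sigma_D\le2\delta_D/(1-\Lambda/\Lambda')$, which gives (12). Finally, replacing each $\tau_l$ by its real part increases none of these bounds. ∎

### A.2 Proof of Theorem 3.1

(a) By Lemma A.2, the mean of $\phi_0$ given $X$ is $\{1-F(r_0)\}e^{r/2}+F(r_0)e^{-r/2}$, where $r=R_\theta(X)$ and $r_0=R_{\theta_0}(X)$. Its derivative in $r$ is $\cosh(r/2)\{F(r)-F(r_0)\}$. So (10) holds with $\varsigma=0$. In a nondegenerate model, $\tilde\pi(\theta,\theta_0)>0$ for $\theta\ne\theta_0$, which proves Fisher-consistency. Lemma A.2 also gives $|\phi_0|\le C\gamma^N$.

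(b) There is an interval on which $|\beta_0|>2\lambda$. Let $\varphi\neq0$ be a smooth function supported in it, with the sign of $\beta_0$. Then
$$b=\langle\varphi,\beta_0\rangle\quad\text{and}\quad\Lambda=\int_0^1\lambda|\varphi|\tag{14}$$
satisfy $b>2\Lambda$. For a continuous complex function $x$, put
$$H_y(x)=\mathbb E_*\Big[\Psi\big(y,(T_j,W_j)_{j\le N}\big)\prod_j\{1+W_jx(T_j)\}\Big].$$
For $x\in\mathcal X$, this is the mean of $\Psi$ given $y$ and $X=x$ in a binary model. By (8) and dominated convergence, $H_y$ is continuous in the supremum norm. Moreover, for $x\in\mathcal X$, the function $z\mapsto H_y(x+z\varphi)$ is entire and
$$|H_y(x+z\varphi)|\le\|\Psi\|_\infty\,e^{\bar\lambda+\Lambda|z|},\qquad z\in\mathbb C.\tag{15}$$

The curve $X=(1-\eta)x+\eta V$ defines a nondegenerate model for $0<\eta<1$. Applying the hypothesis to it and letting $\eta\to0$, we obtain
$$H_0(x)+e^{R_{\theta_0}(x)}H_1(x)=0,\qquad x\in\mathcal X.\tag{16}$$
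Let $x$ be an interior point of $\mathcal X$ in $C^s([0,1])$. Then (16) holds at $x+z\varphi$ for small real $z$, and hence for all complex $z$. Thus
$$f(z):=e^{-bz/2}H_0(x+z\varphi)=-e^{R_{\theta_0}(x)+bz/2}H_1(x+z\varphi)$$
is entire and of exponential type. Use the first expression for $z\ge0$ and the second for $z\le0$. By (15), $|f(z)|\le Ce^{-(b/2-\Lambda)|z|}$ on the real line.

This decay makes the Fourier transform of $f$ analytic in a strip. By the Paley–Wiener theorem, an entire function of exponential type that is square integrable on $\mathbb R$ has a compactly supported Fourier transform. Hence $f\equiv0$, and so $H_0(x)=H_1(x)=0$. By continuity this holds on all of $\mathcal X$, which proves (b).

(c) Suppose that $\phi$ is bounded and Fisher-consistent over the binary models. Fix $\beta\in\mathcal B$ with $\gamma(\beta)>1$. Let $\phi_{y,\alpha}$ be the loss at response $y$ and parameter $(\alpha,\beta)$, viewed as a function of the times and measurements. Let $L_y(\alpha,x)$ be its mean given $X=x$ under binary measurements.

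Approximate a fixed $x\in\mathcal X$ as in (b). This shows that, for every $u\in[e^{-a_0},e^{a_0}]$, the minimum
$$v(u)=\min_{|\alpha|\le a_0}\big\{L_0(\alpha,x)+u\,e^{\langle x,\beta\rangle}L_1(\alpha,x)\big\}$$
is attained at $\alpha=\log u$. The function $v$ is concave and Lipschitz, with supergradient $e^{\langle x,\beta\rangle}L_1(\log u,x)$ at $u$. For $\alpha_1,\alpha_2\in[-a_0,a_0]$, it follows that
$$v(e^{\alpha_2})-v(e^{\alpha_1})=e^{\langle x,\beta\rangle}\int_{\alpha_1}^{\alpha_2}e^\alpha L_1(\alpha,x)\,d\alpha .$$
This identity says that the bounded function
$$\Psi(0,\cdot)=\phi_{0,\alpha_2}-\phi_{0,\alpha_1},\qquad\Psi(1,\cdot)=e^{\alpha_2}\phi_{1,\alpha_2}-e^{\alpha_1}\phi_{1,\alpha_1}-\int_{\alpha_1}^{\alpha_2}e^\alpha\phi_{1,\alpha}\,d\alpha$$
satisfies (16) with $\theta_0=(0,\beta)$.

The proof of (b) gives $H_0=0$ on $\mathcal X$, so $L_0(\alpha,x)$ does not depend on $\alpha$. Every $\alpha$ then minimizes $L_1(\cdot,x)$, so this function is constant too. Hence $L(\alpha,\beta)$ is constant in $\alpha$ in every binary model, which contradicts the uniqueness of the minimizer. ∎

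### A.3 Proof of Theorem 3.2

**Upper bounds.** We have seen that $\phi_0$ satisfies (10) with $\varsigma=0$. By Lemma A.2, it satisfies (9) if $\gamma\le1$, and the factor $1+N$ can be dropped if $\gamma<1$. Lemma A.3 gives the upper bounds in (a).

For (b), fix $\gamma_1>\gamma$ and $\delta>0$. Let $D$ be the smallest multiple of 4 above $(1+\delta)\ell(\epsilon)/p$. Then $(C/D)^D=\epsilon^{(1+\delta)/p+o(1)}$. Lemmas A.3 and A.4 give
$$\mathrm{MB}_p(\epsilon)\le C\{(S\epsilon)^{1/p}+\varsigma\}\le\epsilon^{1/p}\exp\Big\{\Big(\frac{(1+\delta)\kappa(\gamma_1)}{p^2}+o(1)\Big)\ell(\epsilon)\Big\}.$$
Now let $\delta\downarrow0$ and $\gamma_1\downarrow\gamma$.

**Lower bounds.** Suppose first that $\gamma>1$. Fix $1<\gamma_1<\gamma$ and $0<\kappa'<\kappa(\gamma_1)$.

*Step 1: the directions.* By A3, $\mathcal B$ contains a nondegenerate triangle with a vertex at which the maximum in (2) is attained. Choose $\beta_0$ in the relative interior of this triangle with $\gamma(\beta_0)>\gamma_1$.

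Let $\varphi\ne0$ be infinitely differentiable, supported in an interval where $|\beta_0|>2\gamma_1\lambda$, with the sign of $\beta_0$ and with $2\varphi\in\mathcal X$. The numbers in (14) then satisfy $\Lambda<b/(2\gamma_1)$. Since the triangle is two-dimensional, there is $\beta^*\ne0$ with $\langle\varphi,\beta^*\rangle=0$ and $\beta_0+\beta^*\in\mathcal B$.

*Step 2: two models.* For $0<\eta\le1$, put
$$(U,\beta_1)=\begin{cases}(V,\ \beta_0+\eta\beta^*)&\text{if }p=1,\\(\eta V,\ \beta_0+\beta^*)&\text{if }p=2,\end{cases}$$
and let $\theta_i=(0,\beta_i)$ for $i=0,1$. Take $z_l$ and $\tau_l$ from Lemma A.5. Let $\mathbb Q$ be the joint law of $U$ and of an independent index $l$ that is uniform on $\{0,\dots,D\}$. Set $X=U+z_l\varphi$, which belongs to $\mathcal X$. In both cases,
$$R_{\theta_0}(X)=\langle U,\beta_0\rangle+bz_l,\qquad h:=R_{\theta_1}(X)-R_{\theta_0}(X)=\eta\langle V,\beta^*\rangle .$$

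We will choose $\eta$ and $D$ so that $\eta(CD)^D\to0$. We may therefore assume that $|(e^{-h}-1)\tau_l|\le1/2$. In model $i$, let $(y,U,l)$ have density proportional to $m_i$ with respect to the product of counting measure and $\mathbb Q$, where
$$m_0=e^{yR_{\theta_0}(X)},\qquad m_1=e^{yR_{\theta_1}(X)}\{1+(e^{-h}-1)\tau_l\}.$$
The measurements are binary. The conditional odds of $y=1$ are $e^{R_{\theta_i}(X)}$, so model $i$ satisfies (1) with parameter $\theta_i$.

In both models, the density of $(U,l)$ with respect to $\mathbb Q$ lies between two positive constants that depend only on $K$. It follows that both models are nondegenerate, that their distances $\pi$ are equivalent, and that $\pi(\theta_0,\theta_1)\ge c\eta$.

For $p=1$, both models also satisfy A4. Indeed, for $\alpha\in\mathbb R$ and $\beta$ in the span of $\mathcal B$,
$$\mathbb E_{\mathbb Q}(\alpha+\langle X,\beta\rangle)^2=\mathbb E\langle V,\beta\rangle^2+\mathbb E_{\mathbb Q}(\alpha+z_l\langle\varphi,\beta\rangle)^2\ge c(|\alpha|+\|\beta\|_\infty)^2 .$$
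Here we used that $\mathbb E\langle V,\beta\rangle^2\ge c\|\beta\|_\infty^2$ on this finite-dimensional space, and that $|z_l\langle\varphi,\beta\rangle|\le\|\beta\|_\infty$. The constant depends only on $\mathcal B$ and $\mathcal X$.

*Step 3: the distance between the laws of the records.* Direct calculation gives
$$m_1-m_0=\begin{cases}d_0(U)\,\tau_l&\text{if }y=0,\\ d_1(U)\,(1-\tau_l)e^{bz_l}&\text{if }y=1,\end{cases}$$
where $d_0(U)=e^{-h}-1$ and $d_1(U)=e^{\langle U,\beta_0\rangle}(e^h-1)$. For any finite, possibly empty, family of times $t_j$,
$$\Big|\mathbb E_{\mathbb Q}\,d_y(U)\prod_jU(t_j)\Big|\le C\eta^p.\tag{17}$$
For $p=1$, this holds because $|d_y|\le C\eta$ and $|U|\le1$. For $p=2$ and a nonempty family, we use in addition that $|U|\le\eta$. For $p=2$ and the empty family, we use that $d_y=\pm h+O(\eta^2)$ and $\mathbb E_{\mathbb Q}h=0$.

The unnormalized density of a record in model $i$ is $\bar p_i=\mathbb E_{\mathbb Q}[m_i\prod_j\{1+W_jX(T_j)\}]$. Expand the product as
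$$\prod_j\{1+W_jX(T_j)\}=\sum_{A\cap A'=\emptyset}z_l^{|A|}\prod_{j\in A}W_j\varphi(T_j)\prod_{j\in A'}W_jU(T_j),$$
where $A,A'\subset\{1,\dots,N\}$. By (8), $\mathbb E\prod_j(2+z|\varphi(T_j)|)=e^{\bar\lambda+\Lambda z}$. Comparing coefficients of $z^k$ gives
$$\mathbb E_*\sum_{A\cap A'=\emptyset,\ |A|=k}\ \prod_{j\in A}|\varphi(T_j)|=e^{\bar\lambda}\frac{\Lambda^k}{k!}.\tag{18}$$
Since $U$ and $l$ are independent under $\mathbb Q$, relations (17), (18) and (12) yield
$$\sum_{y=0}^1\mathbb E_*|\bar p_1-\bar p_0|\le C\eta^p\,\Sigma_D\le C_1\eta^pe^{-\kappa'D}.$$
The total mass of $\bar p_0$ is at least one. After normalization, the laws $P_0$ and $P_1$ of the records therefore satisfy
$$\mathrm{TV}(P_0,P_1)=\tfrac12\|P_0-P_1\|_1\le C_1\eta^pe^{-\kappa'D}.$$

*Step 4: conclusion.* Fix $\delta\in(0,1)$ and let $D$ be the largest multiple of 4 below $(1-\delta)\ell(\epsilon)/p$. Define $\eta$ by $C_1\eta^pe^{-\kappa'D}=\epsilon/2$. Then $\eta(CD)^D=\epsilon^{\delta/p+o(1)}\to0$, as required in Step 2.

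The measure $(1-\epsilon)\max(P_0,P_1)$ has mass at most $(1-\epsilon)(1+\epsilon)\le1$. Any probability measure that is at least as large belongs to the $\epsilon$-contamination neighbourhoods of both $P_0$ and $P_1$. Under such a law, every estimator has the same distribution in the two models, at every sample size. The triangle inequality and Step 2 show that its risk is at least $c\eta$ in one of them. Hence
$$\mathrm{MB}_p(\epsilon)\ge c\eta\ge c\,\epsilon^{1/p}\exp\big\{(1-\delta)\kappa'\ell(\epsilon)/p^2\big\}.$$
Letting $\delta\downarrow0$, $\kappa'\uparrow\kappa(\gamma_1)$ and $\gamma_1\uparrow\gamma$ proves the lower bound for $\gamma>1$.

If $\gamma\le1$, take any two distinct slopes $\beta_0$ and $\beta_0+\beta^*$ in $\mathcal B$. Repeat the argument with $\varphi=0$, $D=0$ and $z_0=\tau_0=0$. Then $\Sigma_0=1$, and we obtain $\mathrm{MB}_p(\epsilon)\ge c\,\epsilon^{1/p}$. This completes (a) and the case $\gamma=1$ of (b). ∎

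### A.4 Proof of the variants in Remark 3.2

(i) The upper bounds use no smoothness of $X$. For the lower bounds, fix $\epsilon$ and take the two models of Section A.3. Divide $[0,1]$ into $m$ equal cells. Given $X$, let $X^{(m)}$ take independent values $\pm1$ on the cells, with means equal to the values of $X$ at their midpoints. Generate $y$ from (1) with the curve $X^{(m)}$, and measure this curve without error.

As $m\to\infty$, we have $\langle X^{(m)}-X,\beta\rangle\to0$ in mean square for every continuous $\beta$. Also, the probability that two times fall in one cell tends to zero. Hence the laws of the records converge in total variation to $P_0$ and $P_1$. The distance $\pi(\theta_0,\theta_1)$ and the quadratic forms in A4 converge as well. The two laws of $X^{(m)}$ keep a bounded density ratio, because the same randomization is applied in both models. Since $\mathrm{TV}(P_0,P_1)\le\epsilon/2$, Step 4 applies for large $m$.

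(ii) Write $Q_j=\mathbb P(N\ge j)$ and replace $\mathcal E_u$ by
$$e^{u\alpha}\sum_{j=0}^N\frac1{j!\,Q_j}\prod_{i\le j}\frac{u\,\beta(T_i)W_i}{f(T_i)}.\tag{19}$$
Summing the exponential series shows that its conditional mean is $e^{uR_\theta(X)}$. By the root test, it is bounded and Lipschitz in $\theta$, uniformly over the records, when $2\gamma|u|<1$. This is all that the positive results need for $\gamma\ne1$.

For the negative results, fix $\mu'>\mu$. Then $Q_j\le C\mu'^j/j!$, and so
$$\mathbb E\{N(N-1)\cdots(N-k+1)\}\le\sum_{j\ge k}\frac{j!\,Q_j}{(j-k)!}\le Ce^{\mu'}\mu'^k .$$
Expanding the products shows that (15) and (18) hold as upper bounds, up to a constant factor, with $\Lambda$ replaced by $\Lambda\mu'/\mu$. The conditions $b>2\Lambda$ and $\Lambda<b/(2\gamma_1)$ are strict, so they persist when $\mu'$ is close to $\mu$. The rest of each proof is unchanged. ∎

## References

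Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society, Series B*, 68:333–382.

Bianco, A. and Yohai, V. (1996). Robust estimation in the logistic regression model. *Lecture Notes in Statistics*, 109:17–34.

Boente, G. and Valdora, M. (2023). Robust estimation for functional logistic regression models. arXiv:2308.02786.

Bullins, B., Hazan, E., and Koren, T. (2016). The limits of learning with missing data. *Advances in Neural Information Processing Systems*, 29:3495–3503.

Cesa-Bianchi, N., Shalev-Shwartz, S., and Shamir, O. (2010). Online learning of noisy data with kernels. *Conference on Learning Theory*. arXiv:1005.2296.

Croux, C. and Haesbroeck, G. (2003). Implementing the Bianco and Yohai estimator for logistic regression. *Computational Statistics and Data Analysis*, 44:273–295.

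Dhaene, G. and Weidner, M. (2023). Approximate functional differencing. arXiv:2301.13736.

Friedman, J., Hastie, T., and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Annals of Statistics*, 28:337–407.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. *Annals of Statistics*, 21:314–337.

Huang, Y. and Wang, C. Y. (2001). Consistent functional methods for logistic regression with errors in covariates. *Journal of the American Statistical Association*, 96:1469–1482.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35:73–101.

James, G. M. (2002). Generalized linear models with functional predictors. *Journal of the Royal Statistical Society, Series B*, 64:411–432.

Kalogridis, I. (2023). Robust and adaptive functional logistic regression. arXiv:2305.01350.

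Müller, H. G. (2005). Functional modelling and classification of longitudinal data. *Scandinavian Journal of Statistics*, 32:223–240.

Petrovich, J., Reimherr, M., and Daymont, C. (2018). Highly irregular functional generalized linear regression with electronic health records. arXiv:1805.08518.

Polyanskiy, Y., Suresh, A. T., and Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Ramsay, J. and Silverman, B. (2005). *Functional Data Analysis*, 2nd edition. Springer.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Ray Choudhury, J., Verchand, K. A., Samworth, R. J., and Pananjady, A. (2026). Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Communications in Statistics – Theory and Methods*, 18:4335–4358.

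Walsh, J. L. (1935). *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society.
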